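# The Complexity of Resolution Proofs with Cardinality Restrictions and Nominals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the size of resolution refutations for the Description Logic $\mathcal{ALCQIO}$ with cardinality restrictions. Consistency for this logic is NExpTime-complete and hence decidable in doubly exponential time, but the known resolution and consequence-based procedures have triply exponential bounds. We remove the additional exponential for resolution. Every inconsistent TBox, and more generally every unsatisfiable sentence of the two variable logic with counting $C^2$, has a refutation of doubly exponential size from its structural clause form and the equality axioms. This holds even if numbers are coded in binary, and a decision procedure finds the refutation in doubly exponential time. Instead of generating nominals, the procedure derives clauses with doubly exponentially many variables, which act as cardinality restrictions.

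We also prove two matching lower bounds, without complexity-theoretic assumptions. For an explicit family of TBoxes, every resolution refutation of the clause form has at least doubly exponential size. Every refutation with at most exponentially many variables per clause has at least triply exponential size. Both bounds persist if the neighbours counted by an at-most restriction at a nominal may be named by new nominals.

## 1. Introduction

Description Logics (DLs) describe a domain in terms of concepts and roles. The DL $\mathcal{ALCQIO}$, which lies at the heart of the ontology language OWL, combines number restrictions, inverse roles and nominals. Together, these constructors can bound the size of a concept. For example, the axioms

$$\texttt{Minister}\sqsubseteq\exists\,\texttt{appoints}^{-1}.\texttt{PREMIER},\qquad \texttt{PREMIER}\sqsubseteq(\leqslant 20\ \texttt{appoints}\ \texttt{Minister}),$$

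where $\texttt{PREMIER}$ is a nominal, entail the *cardinality restriction* $(\leqslant 20\ \texttt{Minister})$. By repeating this step along a binary counter, a TBox can entail cardinality restrictions with doubly exponential numbers.

A clausal calculus can record $(\leqslant N\ C)$ in two ways. It can name the instances of $C$ by new nominals,

$$\neg C(y)\vee y\approx o_1\vee\dots\vee y\approx o_N,\tag{1}$$

or it can use variables,

$$\neg C(y_0)\vee\dots\vee\neg C(y_N)\vee\bigvee_{i<j}y_i\approx y_j.\tag{2}$$

Tobies (2000) used form (1) to reduce the cardinality restrictions of Baader et al. (1996) to nominals. He proved that $\mathcal{ALCQIO}$ is NExpTime-complete for unary coding of numbers, and asked for a dedicated algorithm.

Several such algorithms are now known. They are based on tableaux (Horrocks & Sattler, 2007), resolution (Kazakov & Motik, 2008), hypertableaux (Motik et al., 2009) and consequence-based reasoning (Tena Cucala et al., 2018). All four generate nominals, and as deterministic procedures they have triply exponential bounds. This is one exponential more than membership in NExpTime requires. The calculus of Tena Cucala et al. is optimal once any one of the three constructors is dropped, but not for the full logic. Kazakov and Motik trace the difficulty to counting problems over very large sets, and Motik et al. (2009, Section 5.4) give an input on which their calculus generates doubly exponentially many nominals.

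These observations leave open whether resolution itself is too weak, or whether a better strategy would suffice. We show that resolution can save the exponential, and that on the structural clause form it needs clauses with doubly exponentially many variables, such as (2), to do so. Figure 1 gives the bounds.

| Variables per clause | Sufficient for all of $C^2$ | Necessary for some $\mathcal{ALCQIO}$-TBoxes |
|---|---|---|
| unrestricted | doubly exponential | doubly exponential |
| at most exponentially many | triply exponential | triply exponential |

Figure 1: Size of resolution refutations of the structural clause form with equality axioms. The upper bounds allow binary coding. The lower bounds use no number above 2 and allow generated nominals.

The upper bound does not follow from the known optimal algorithm for $C^2$ (Pratt-Hartmann, 2005), which solves systems of integer constraints. Procedures that attach counters or arithmetic to a tableau (Faddoul & Haarslev, 2010; Le Duc et al., 2012) also compute with numbers. Resolution has no arithmetic and cannot define new predicates. Our main task is to count within the original signature, while forgetting almost all of the structure that is being counted.

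We borrow several tools. Stars, colourings and the distinction between small and large multiplicities come from work on $C^2$ (Grädel, Otto, & Rosen, 1997; Pacholski et al., 1997; Pratt-Hartmann, 2005). Kings and the circular choice of witnesses come from Grädel, Kolaitis, and Vardi (1997). That symmetry and non-ground clauses can shorten proofs is known from Krishnamurthy (1985) and Navarro Pérez and Voronkov (2008). The lower bounds use a translation in the style of Paris and Wilkie (1985) and the known hardness of the pigeonhole principle.

Section 2 fixes the clause form and the calculus. Section 3 proves the upper bound and gives the decision procedure. Section 4 proves the lower bounds.

## 2. The Logic and the Calculus

We use the standard syntax and semantics of $\mathcal{ALCQIO}$ (Tobies, 2000). A TBox may contain axioms $C\sqsubseteq D$ as well as cardinality restrictions. The logic $C^2$ is taken over unary and binary predicates and equality $\approx$. Models may be infinite.

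**Definition 2.1** *A* counting theory *is a finite set $T$ of function-free sentences of the forms*

$$\text{(U)}\ \ \forall x\forall y\,\gamma(x,y),\qquad(\geqslant)\ \ \forall x\,(\alpha(x)\to\exists^{\geq n}y\,\beta(x,y)),\qquad(\leqslant)\ \ \forall x\,(\alpha(x)\to\exists^{\leq n}y\,\beta(x,y)),$$

*where $\gamma$ is a disjunction of literals and $\alpha,\beta$ are conjunctions of literals. If $x$ occurs in neither $\alpha$ nor $\beta$, the sentence is a* cardinality restriction. *The length of $T$, with numbers in binary, is $|T|$. The* clause form *$cl(T)$ is given in Figure 2.*

| Sentence | Clauses |
|---|---|
| (U) | $\gamma$ |
| $(\geqslant)$ | $\neg\alpha(x)\vee L(x,f_i(x))$ for each literal $L$ of $\beta$ and $1\le i\le n$; $\ \neg\alpha(x)\vee f_i(x)\not\approx f_j(x)$ for $i<j$ |
| $(\leqslant)$ | $\neg\alpha(x)\vee\neg\beta(x,y_0)\vee\dots\vee\neg\beta(x,y_n)\vee\bigvee_{i<j}y_i\approx y_j$ |
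| always | reflexivity, symmetry, transitivity and congruence axioms for $\approx$ |

Figure 2: The clause form. The $f_i$ are fresh Skolem functions. For a cardinality restriction, Skolem constants replace the terms $f_i(x)$.

The usual structural transformation names each subformula by a fresh predicate. In polynomial time, it turns a $C^2$ sentence or a TBox into an equisatisfiable counting theory. A nominal becomes a predicate $O$ with the restrictions $(\geqslant 1\ O)$ and $(\leqslant 1\ O)$. Role inclusions and role disjointness axioms already have the form (U).

**Definition 2.2** *A* clause *is a finite set of literals. A* derivation *from a clause set $\mathcal C$ is a sequence of clauses, each of which belongs to $\mathcal C$ or follows from earlier ones by one of two rules:*

- Instance: *from $C$ infer any clause that contains $C\sigma$, for a substitution $\sigma$.*
- Cut: *from $C\cup\{A\}$ and $C'\cup\{\neg A\}$, with $A$ an atom, infer $C\cup C'$.*

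*Its* size *is the number of symbol occurrences in it. A* refutation *is a derivation of the empty clause.*

This is a convenient presentation of ordinary resolution (Robinson, 1965), as the usual lifting argument shows.

**Lemma 2.3** *A refutation can be transformed in polynomial time into one that uses only binary resolution and factoring with most general unifiers.*

**Proof.** For each line $C$ we maintain a clause $C^*$ and a substitution $\sigma$ such that $C^*\sigma\subseteq C$ and $\sigma$ identifies no two literals of $C^*$. Thus $C^*$ is no larger than $C$. At an instance step we compose substitutions. At a cut we resolve on the preimages of the cut literals. If one preimage is missing, we keep the premise that lacks it. After either step, factoring restores injectivity. ∎

We will describe derivations as case distinctions. For a set $\Gamma$ of literals, $\neg\Gamma$ denotes the clause consisting of their complements. When we speak of consistency or entailment for sets of literals, variables are read as constants and $\approx$ as equality.

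**Definition 2.4** *A set $\Lambda$ of literals* falsifies *a clause $C$ if, for some $\sigma$, it entails the complement of every literal of $C\sigma$. A* query tree *for $\Gamma$ is a finite binary tree whose inner nodes ask for the truth value of an atom. The literals of a node are $\Gamma$ together with the answers leading to that node.*

**Lemma 2.5** *Let $\mathcal C$ contain the equality axioms. Suppose that the literals of every leaf of a query tree for $\Gamma$ falsify a clause of $\mathcal C$. Given the tree and the instances used at its leaves, a derivation of $\neg\Gamma$ from $\mathcal C$ can be computed in polynomial time.*

**Proof.** If a set $\Lambda$ of literals is inconsistent, congruence closure on its subterms finds a contradiction in polynomially many steps. Replaying these steps with the equality axioms derives $\neg\Lambda$.

Now let $\Lambda$ be the literals of a leaf and $C\sigma$ its instance. For each $L\in C\sigma$, the set $\Lambda\cup\{L\}$ is inconsistent, so we can derive $\neg(\Lambda\cup\{L\})$. Cutting these clauses against $C\sigma$ gives $\neg\Lambda$. Cuts on the queried atoms, from the leaves to the root, give $\neg\Gamma$. ∎

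An inconsistent leaf falsifies the axiom $x\approx x$, so it needs no separate treatment.

## 3. Unsatisfiable Theories Have Doubly Exponential Refutations

Fix a counting theory $T$. In this section, *exponential* means at most $2^{p(|T|)}$ and *doubly exponential* means at most $2^{2^{p(|T|)}}$, for a polynomial $p$ independent of $T$.

A tableau may have to consider graphs of doubly exponential size, and there are triply exponentially many of these. We first give a blocking condition that depends only on how many edges of each type a graph has. We then show that a refutation need only remember such numbers.

### 3.1 Types and Stars

Let $q$ be one more than the sum of the numbers in $T$. Let $w_1(x),\dots,w_m(x)$ be the Skolem terms of $cl(T)$, including the constants. Then $m<q$, and $q$ is exponential.

A *1-type* is a complete description, by function-free literals, of an element $x$. A *2-type* is such a description of two distinct elements $x,y$. Let $\Pi$ be the set of 1-types. A type is *admissible* if the structure it describes satisfies the (U) sentences. A 2-type is *limited* if it makes $\alpha(x)\wedge\beta(x,y)$ true for some $(\leqslant)$ sentence. It is *silent* if neither it nor its inverse is limited.

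The choice of $q$ has the following consequence.

> $(*)$ If a set of literals assigns limited 2-types to $(a,b_1),\dots,(a,b_q)$ and entails that the $b_i$ are distinct, then it falsifies the clause of a $(\leqslant)$ sentence.

**Definition 3.1** *A* core *is a function $s:\Pi\to\{0,\dots,6q\}$. Its* samples *are the variables $z_{\pi,i}$ with $1\le i\le s(\pi)$. The set of literals $\Gamma_s$ says that the samples are distinct and that $z_{\pi,i}$ has 1-type $\pi$.*

*A 1-type $\pi$ is* full *if $s(\pi)=6q$. The samples whose type is not full are* kings. *The core is* regular *if it is not zero and any two full types, equal or not, are joined by some admissible silent 2-type.*

*A* sort *is a king or a full type. An element has sort $z$ if it equals the king $z$, and sort $\pi$ if it has the full type $\pi$.*

Given $\Gamma_s$, each element has at most one sort. An element without a sort can be added to the core as a new sample.

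**Definition 3.2** *An* edge type *$e$ over a core describes two distinct elements $x,y$ by giving*

- *their 2-type;*
- *the sort of $x$ (the* source*) and the sort of $y$ (the* target*), which agree with the 2-type and are not the same king;*
- *the least $i$ with $y\approx w_i(x)$ and the least $j$ with $x\approx w_j(y)$, or in either case the information that there is none.*

*We write $e(x,y)$ for the corresponding set of literals and $\bar e$ for the inverse edge type. We call $e$* tight *if its 2-type is limited, or its target is a king, or it says that $y\approx w_i(x)$ for some $i$. We call $e$* mutual *if both $e$ and $\bar e$ are tight.*

Let $r=6q|\Pi|$, which bounds the number of samples, and let $D=2q+r$. Let $M$ be an exponential bound on the number of edge types over any core.

**Definition 3.3** *A* star *consists of a sort, called its* centre, *and a finite family of tight edge types with that source, called its* ports. *We require:*

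- **(S1)** *The 1-type of the centre and the 2-types of the ports are admissible.*
- **(S2)** *Every king other than the centre is the target of exactly one port. Fewer than $2q$ ports have a target that is not a king.*
- **(S3)** *Take an element $a$ with the 1-type of the centre. For each port, take one further element related to $a$ by the 2-type of that port. On these elements, all $(\geqslant)$ and $(\leqslant)$ sentences hold for $x=a$.*

In particular, a star has at most $D$ ports.

### 3.2 Blocking by Counting

Define

$$\theta_0=0,\qquad\theta_{i+1}=D(M\theta_i+r),\qquad\Theta=\theta_{M+1}.$$

The number $\Theta$ is doubly exponential.

**Definition 3.4** *A* premodel *over a core is a finite set of vertices, each carrying a star, together with a set of* links. *A link pairs a mutual port of type $e$ with a port of type $\bar e$ at another vertex. Each port belongs to at most one link, and any two vertices share at most one link. We require:*

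- **(P1)** *Each king is the centre of exactly one vertex, and each full type is the centre of at least $6q$ vertices.*
- **(P2)** *If a mutual port of type $e$ is unlinked, then more than $\Theta$ linked ports have type $e$.*

**Lemma 3.5** *If there is a premodel over a regular core, then $T$ is satisfiable.*

**Proof.** We identify each king with its vertex. Our first aim is to link all mutual ports.

Let $c(e)$ be the number of linked ports of type $e$, so that $c(e)=c(\bar e)$. One of the $M+1$ intervals $(\theta_i,\theta_{i+1}]$, $0\le i\le M$, contains no value $c(e)$. Fix such an $i$, and call $e$ *large* if $c(e)>\theta_{i+1}$. All other types satisfy $c(e)\le\theta_i$. By (P2), every unlinked mutual port is large.

Call a vertex *free* if it is not a king and all its mutual ports are large. At most $M\theta_i+r$ vertices are not free, and together they carry at most $\theta_{i+1}$ ports. Hence every large type occurs at a free vertex.

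Remove all links of large type, and add countably many copies of every free vertex. Enumerate the unlinked mutual ports, all of which are large. When a port of type $e$ is reached and is still unlinked, link it to a port of type $\bar e$ at a different vertex, chosen among the copies that have no link yet. Such a copy exists because $\bar e$ is large and only finitely many copies have been used. In the limit all mutual ports are linked, and any two vertices still share at most one link.

We now define a structure on the vertices. Each vertex receives the 1-type of its centre. The 2-types are assigned in four stages.

1. Two linked vertices receive the 2-type of their link.

2. Let a vertex $a$ have a non-mutual port whose target is a king $z$. Assign its 2-type to $(a,z)$. This pair is not linked, because $a$ has only one port with target $z$. Also, $a$ is not a king, because every port of a king is mutual. By (S2), all pairs that contain a king have now been treated.

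3. For each full type $\pi$, choose disjoint sets $X_0^\pi,X_1^\pi,X_2^\pi$, each consisting of $2q$ vertices of sort $\pi$. Consider the non-mutual ports of a vertex $a$ with target $\pi$. If $a$ lies in some $X_j^{\pi'}$, choose endpoints for these ports in $X^\pi_{(j+1)\bmod 3}$. Otherwise choose them in $X_0^\pi$. By (S2), the endpoints can be chosen distinct and not linked to $a$. Assign the 2-types of the ports. The cyclic arrangement ensures that no vertex chooses itself and no pair is chosen from both sides.

4. Each remaining pair joins two full types. By regularity, it can be given an admissible silent 2-type.

All types used are admissible, so the (U) sentences hold. The ports of a vertex $a$ lead to distinct vertices different from $a$. For any other vertex $b\ne a$, the 2-type of $(a,b)$ is silent or is the inverse of the 2-type of a non-mutual port of $b$. Ports are tight, so in both cases it is not limited. Thus $b$ is not counted by any $(\leqslant)$ sentence that applies to $a$, and (S3) shows that all counting sentences hold at $a$. ∎

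### 3.3 Describing Cardinalities by Clauses

A pattern asserts the existence of given numbers of edges of each type. It does not record which edges meet. Colours ensure that the edges are distinct and that they can later be reassembled into a premodel. The colours are not predicates. They only determine which inequalities between variables are written down.

Let $K=2(D+1)^2+2$.

**Definition 3.6** *A* pattern *$P$ consists of a core $s$ and a finite set of links. Here a link is a pair $u,\bar u$ of new variables, called its* ends, *each of which is the* partner *of the other. Different links use different variables.*

*Each end $u$ has a mutual edge type $e_u$ and a colour $\kappa_u\in\{1,\dots,K\}$. Partners have inverse edge types and different colours. At most $\Theta+2$ ends have the same edge type. In addition, each sample and each end is either* marked *or* unmarked.

*The set $\Gamma_P$ consists of $\Gamma_s$, the literals $e_u(u,\bar u)$ for all ends $u$, and the inequalities $u\not\approx v$ in the following cases:*

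- **(G1)** *$u$ is a marked variable and $v$ is an unmarked variable;*
- **(G2)** *$u,v$ are ends of different colours;*
- **(G3)** *$u,v$ are different ends whose partners have the same colour.*

*The* clause of $P$ *is $\neg\Gamma_P$. An edge type is* saturated *in $P$ if more than $\Theta$ ends have it. The pattern is* complete *if its core is regular and all its variables are marked.*

Up to renaming of ends, a pattern is determined by its core, the marks on its samples, and the number of links of each of at most $4MK^2$ kinds. There are therefore at most

$$(6q+1)^{|\Pi|}\cdot 2^r\cdot(\Theta+3)^{4MK^2}$$

patterns up to renaming, a doubly exponential number. The clause of each has doubly exponential size.

The refutation will inspect elements one at a time and mark them. What it has seen is not stored in the clause. It is captured by the following invariant.

**Definition 3.7** *A* coloured star *is a star in which some mutual ports are designated as linked, and in which the centre and the linked ports have pairwise different colours.*

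*The* signature *of a linked port is $(e,\kappa,\kappa')$, where $e$ is its type, $\kappa$ is the colour of the centre, and $\kappa'$ is its own colour. The signature of an end $u$ is $(e_u,\kappa_u,\kappa_{\bar u})$.*

*A pattern $P$ is* certified *if there is a finite family of coloured stars over its core such that:*

- **(C1)** *For each signature, there are as many linked ports as marked ends.*
- **(C2)** *The type of every unlinked mutual port is saturated in $P$.*
- **(C3)** *For each sort, there are at least as many stars with that centre as marked samples of that sort. For a king, the two numbers are equal.*

A pattern without marks is certified by the empty family.

**Lemma 3.8** *If there is a complete certified pattern, then $T$ is satisfiable.*

**Proof.** Take one vertex for each star of the family. The pattern has equally many ends with the signatures $(e,\kappa,\kappa')$ and $(\bar e,\kappa',\kappa)$, and all ends are marked. By (C1), we can pair the linked ports with these two signatures. Do so arbitrarily.

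No vertex is linked to itself, since $\kappa\neq\kappa'$. No two vertices share two links, since the linked ports of a star lead to vertices of different colours. Finally, (C3) gives (P1), while (C1) and (C2) give (P2). Lemma 3.5 applies. ∎

### 3.4 Deriving the Clauses of Patterns

A pattern is *later* than another if its triple

$$(\text{number of samples},\ \text{number of links},\ \text{number of marked variables})$$

is lexicographically greater.

**Lemma 3.9** *Let $P$ be certified and not complete. From $P$ one can compute, in doubly exponential time, a query tree for $\Gamma_P$ in which every leaf falsifies a clause of $cl(T)$ or the clause of a later certified pattern.*

**Proof.** A branch ends as soon as its literals become inconsistent. Below, "equal" and "distinct" refer to what the literals of the current branch entail.

If the core is zero, there are no sorts and $\Gamma_P$ is empty. Query the 1-type of a new variable. Each leaf falsifies the clause of an unmarked pattern with one sample.

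Suppose next that two full types $\pi,\pi'$ are not joined by any admissible silent 2-type. Take $3q$ samples of type $\pi$ and $3q$ other samples of type $\pi'$, and query the $9q^2$ 2-types between them. If one of these is not admissible, a (U) clause is falsified. Otherwise each is limited in some direction. One of the $6q$ samples is then the source of at least $q$ limited 2-types, and $(*)$ applies.

In the remaining case the core is regular, so $P$ has an unmarked variable $a$.

To *locate* a term $t$ is to query $t\approx v$ for every variable $v$ of $P$. The *neighbours* of $t$ are the partners of the ends that turn out to be equal to $t$. By (G3), the neighbours have different colours. Hence there are at most $K$ of them, and by (G2) they are distinct.

The edge type from $t$ to a neighbour is tight. So each neighbour equals a king, equals some $w_i(t)$, or is related to $t$ by a limited 2-type. If there are more than $D$ neighbours, $(*)$ applies and the branch ends. We may therefore assume that every located term has at most $D$ neighbours.

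*Step 1: inspecting $a$.* Locate $a$. Its *view* consists of $a$, its neighbours, the terms $w_1(a),\dots,w_m(a)$, and the kings. Query all atoms whose arguments have the form $t$ or $w_i(t)$ with $t$ in the view.

If a term of the view has no sort, then it and the samples instantiate a larger core. The branch falsifies the clause of the pattern that has this core, no links and no marks, and so it ends. The branch also ends if the answers make false a Skolem clause for $x=a$, or an instance over the view of a (U) or $(\leqslant)$ clause.

Otherwise, form one port for each equality class of the view other than that of $a$, namely the edge type from $a$ to that class. These ports are tight. Conditions (S1) and (S3) hold because all the instances just mentioned are true. Condition (S2) holds because the view contains every king, and each port whose target is not a king is limited or leads to some $w_i(a)$. We have thus obtained a star whose centre is the sort of $a$.

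Designate the ports that lead to neighbours as linked, and give them the colours of those neighbours. By (G2), the ends equal to $a$ have a common colour. Give this colour to the centre, or any colour if there is no such end. The result is a coloured star. Its linked ports correspond bijectively to the ends equal to $a$, with the same signatures.

*Step 2: marking $a$.* Suppose that every unlinked mutual port of this star has a saturated type. All variables equal to $a$ are unmarked, by (G1). Let $P'$ be obtained by marking them. Since $a$ has been located, the branch entails the new inequalities (G1), and hence all of $\Gamma_{P'}$.

Add the new star to a family that certifies $P$. Conditions (C1) and (C2) hold for $P'$. So does (C3): at most one sample equals $a$, it has the sort of $a$, and the centre is a king $z$ exactly when $z$ equals $a$. Thus $P'$ is certified and later than $P$, and the branch ends.

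*Step 3: adding a link.* Otherwise the view contains a term $b$, distinct from $a$ and from all neighbours of $a$, such that the edge type $e$ of $(a,b)$ is mutual and not saturated. Locate $b$, and then all neighbours of $a$ and of $b$. No neighbour of $b$ equals $a$, for then $b$ would equal a neighbour of $a$.

Call a colour *nearby* if it belongs to an end equal to a located term, or to the partner of such an end. At most $2D+2$ terms have been located, and each contributes at most $D+1$ colours. By the choice of $K$, there are two colours $\kappa\ne\lambda$ that are not nearby.

Obtain $P'$ from $P$ as follows. Erase all marks. Recolour the ends equal to $a$ with $\kappa$ and the ends equal to $b$ with $\lambda$. Add a link whose ends have the types $e,\bar e$ and the colours $\kappa,\lambda$. We instantiate these two ends by $a$ and $b$.

Partners still have different colours. Indeed, the partner of a recoloured end equals neither $a$ nor $b$, and it keeps a nearby colour. Since $e$ and $\bar e$ were not saturated, each now belongs to at most $\Theta+2$ ends. So $P'$ is a pattern. It is certified and later than $P$.

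CLAIM: The branch entails the chosen instance of $\Gamma_{P'}$.

The core and the edge types are clear, and (G1) is vacuous.

For (G2), consider two ends with different new colours. If neither equals $a$ or $b$, their inequality belongs to $\Gamma_P$. If one equals $a$, the other is distinct from $a$, because $a$ has been located and all ends equal to it have colour $\kappa$. The same argument applies to $b$.

For (G3), let $u,v$ be different ends whose partners have the same new colour. If neither partner equals $a$ or $b$, their inequality belongs to $\Gamma_P$. Otherwise assume that $\bar u$ equals $a$; the other cases are symmetric. Then $u$ is $b$ or a neighbour of $a$, so $u$ has been located. There are two possibilities.

- If $\bar v$ also equals $a$, then $u$ and $v$ are two different members of the list consisting of $b$ and the neighbours of $a$. These terms are distinct.
- If $\bar v$ does not equal $a$, then it already had colour $\kappa$ in $P$. As $\kappa$ is not nearby, $v$ is distinct from every located term, and in particular from $u$.

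This proves the claim, and the branch ends.

It remains to bound the tree. A branch locates at most $2D+2$ terms. Each location takes doubly exponentially many queries, but at most $K+1$ of these can be answered positively without inconsistency. There are only exponentially many other queries. Hence the depth $\ell$ of the tree is doubly exponential, while the number $h$ of positive answers on a branch is exponential. A node is determined by its depth and the positions of its positive answers, so there are at most $(\ell+1)^{h+1}$ nodes. This number is doubly exponential, and so is the work at each node. The construction of the tree never uses the family that certifies $P$. ∎

We can now prove the main result.

**Theorem 3.10** *There is a deterministic procedure that decides satisfiability of a counting theory $T$ in time $2^{2^{|T|^{O(1)}}}$, with numbers coded in binary. If $T$ is unsatisfiable, the procedure outputs a resolution refutation of $cl(T)$ within the same time.*

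**Proof.** Start with the empty pattern, which is certified. Build its query tree by Lemma 3.9, and continue with the patterns at the leaves, treating each pattern only once up to renaming. All patterns reached are certified, and there are doubly exponentially many of them.

If a complete pattern is reached, $T$ is satisfiable by Lemma 3.8. Otherwise every pattern reached has a query tree. Lemma 2.5 then derives their clauses, with later patterns treated first. The clause of the empty pattern is the empty clause. Lemma 2.3 converts the result to binary resolution and factoring. ∎

**Corollary 3.11** *The structural clause form of every unsatisfiable $C^2$ sentence, and of every inconsistent $\mathcal{ALCQIO}$-TBox with cardinality restrictions and role inclusions, has a resolution refutation of doubly exponential size from the equality axioms. This holds for binary coding of numbers.*

## 4. Reasoning with Few Variables

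The clauses of Section 3 have doubly exponentially many variables. We now show that this cannot be avoided, even if the calculus may generate nominals.

### 4.1 Generated Nominals

**Definition 4.1** *The* generated nominals *of a counting theory $T$, and their* naming clauses, *are defined inductively.*

- *Every Skolem constant of $cl(T)$ is a generated nominal.*
- *For a cardinality restriction $\varphi$ of the form $(\leqslant)$ with bound $n$, there are new nominals $o_{\varphi,1},\dots,o_{\varphi,n}$ and the clause $\neg\beta(y)\vee\bigvee_i y\approx o_{\varphi,i}$.*
- *For a generated nominal $c$ and any other $(\leqslant)$ sentence $\varphi$ with bound $n$, there are new nominals $c_{\varphi,1},\dots,c_{\varphi,n}$ and the clause $\neg\alpha(c)\vee\neg\beta(c,y)\vee\bigvee_i y\approx c_{\varphi,i}$.*

*The set $cl^+(T)$ consists of $cl(T)$ and all naming clauses. Each nominal counts as one symbol.*

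Every model of $cl(T)$ can be expanded to a model of $cl^+(T)$. The second item is the translation (1). The third follows the naming schemes of Motik et al. (2009) and Tena Cucala et al. (2018). We place no bound on the nesting of nominals or on the depth of terms.

### 4.2 Defining a Pigeonhole Problem of Doubly Exponential Size

Let $n\ge1$, $h=2^n-1$ and $N=2^h$. The TBox $H_n$ is given in Figure 3. Its size is polynomial in $n$. Each axiom can be read directly as one or more sentences of a counting theory, and we do so.

$$\begin{array}{llll}
\text{(A1)}&(\geqslant1\ A\sqcap\mathit{Zero})&\text{(B1)}&(\leqslant1\ B\sqcap\mathit{Zero})\\
\text{(A2)}&A\sqcap\neg\mathit{Max}\sqsubseteq(\geqslant2\ R\ A)&\text{(B2)}&B\sqcap\neg\mathit{Zero}\sqsubseteq(\geqslant1\ R^{-1}\ B)\\
\text{(A3)}&A\sqsubseteq(\leqslant1\ R^{-1}\ A)&\text{(B3)}&B\sqsubseteq(\leqslant2\ R\ B)\\[4pt]
\text{(M1)}&(\geqslant1\ \mathit{Pigeon}\sqcap\neg A)&\text{(M3)}&\mathit{Pigeon}\sqsubseteq(\geqslant1\ \mathit{sits}\ (B\sqcap\mathit{Max}))\\
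\text{(M2)}&A\sqcap\mathit{Max}\sqsubseteq\mathit{Pigeon}&\text{(M4)}&B\sqsubseteq(\leqslant1\ \mathit{sits}^{-1}\ \mathit{Pigeon})
\end{array}$$

$$\mathit{Zero}\equiv\neg X_0\sqcap\dots\sqcap\neg X_{n-1},\qquad\mathit{Max}\equiv X_0\sqcap\dots\sqcap X_{n-1},$$

$$X_0\sqcap\dots\sqcap X_{i-1}\sqcap L\sqsubseteq\forall R.\neg L,\qquad\neg X_j\sqcap L\sqsubseteq\forall R.L\quad(j<i).$$

Figure 3: The TBox $H_n$. In the last line, $0\le i<n$ and $L\in\{X_i,\neg X_i\}$.

This is an $\mathcal{ALCQI}$-TBox with three cardinality restrictions. The translation of Tobies (2000) replaces them by axioms with three nominals. The clauses of those axioms belong to $cl^+(H_n)$, so the bounds below apply to the resulting $\mathcal{ALCQIO}$-TBox as well.

**Lemma 4.2** *$H_n$ is inconsistent.*

**Proof.** The concepts $X_i$ give each element a level in $\{0,\dots,h\}$, which increases by one modulo $2^n$ along $R$. By induction on $i$, axioms (A1)–(A3) give at least $2^i$ instances of $A$ at level $i$, while (B1)–(B3) allow at most $2^i$ instances of $B$ there. Hence there are at least $N+1$ pigeons and at most $N$ instances of $B\sqcap\mathit{Max}$. This contradicts (M3) and (M4). ∎

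### 4.3 Reducing the Pigeonhole Principle to $H_n$

Let $\mathit{PHP}_N$ be the propositional clause set saying that the variables $p_{a,b}$ describe a bijection between $N+1$ pigeons $a$ and $N$ holes $b$. Its *existence* clauses give each pigeon and each hole at least one partner. Its *uniqueness* clauses give each at most one.

We use the following theorem on Frege systems with conjunctions and disjunctions of unbounded fan-in. For this form of the principle, see also Razborov (2002).

**Theorem 4.3 (Pitassi et al., 1993; Krajíček et al., 1995)** *For every $d$ there is an $\varepsilon>0$ such that, for all sufficiently large $N$, every Frege refutation of $\mathit{PHP}_N$ with formulae of depth at most $d$ has size at least $2^{N^\varepsilon}$.*

**Lemma 4.4** *Suppose that $cl^+(H_n)$ has a refutation of size $S$ with at most $k\ge1$ variables in each clause. Then $\mathit{PHP}_N$ has a Frege refutation of size $(SN^k)^{O(1)}$ whose depth is bounded by an absolute constant.*

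**Proof.** Let $\Delta$ consist of two complete binary trees $A$ and $B$ of height $h$, together with two further elements $*$ and $\bot$. Then $|\Delta|=4N$. The pigeons are $*$ and the leaves of $A$. The holes are the leaves of $B$.

Interpret $R$ as the child relation. The level of a tree node is its depth, and $*$ and $\bot$ have level 0. This fixes all predicates except $\mathit{sits}$, which stands for an unknown matching of pigeons with holes. The remaining symbols are interpreted as follows.

- The constants for (A1), (B1) and (M1) denote the root of $A$, the root of $B$, and $*$.
- The Skolem functions for (A2) give the two children of an inner node of $A$. The one for (B2) gives the parent of a non-root node of $B$. The one for (M3) gives the hole of a pigeon.
- The value of $c_{\varphi,i}$ is obtained from that of $c$ by a *naming step*. For (A3), this gives the parent of a non-root node of $A$. For (B3), it gives the $i$th child of an inner node of $B$. For (M4), it gives the pigeon of a hole.

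On all other arguments, the Skolem functions and naming steps return $\bot$.

Consider closed terms and atoms with parameters from $\Delta$. Evaluating them may raise *questions*, which ask for the hole of a given pigeon or the pigeon of a given hole. To evaluate $\mathit{sits}(a,b)$ for a pigeon $a$, we ask for the hole of $a$. For other $a$, the atom is false. A partial matching gives a value to a term or atom if it answers all the questions raised.

CLAIM 1: A closed term raises at most two questions, and a closed atom at most five.

A term is a sequence of Skolem functions applied to a generated nominal or an element of $\Delta$. No naming step leads into the tree $B$ from outside, and the only naming step that raises a question leads out of $B$. So a nominal raises at most one question. No Skolem function leads out of $B\cup\{\bot\}$, and the only one that raises a question leads from a pigeon into $B$. So the Skolem functions raise at most one more. An atom has at most two arguments and at most one question of its own. This proves the claim.

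The *decision tree* of a list of closed terms and atoms evaluates them in turn. At each new question, it branches over all answers compatible with the earlier ones. Its nodes are partial matchings, which we identify with conjunctions of variables $p_{a,b}$.

For a closed atom $E$, let $[E]$ be the disjunction of those leaves of its decision tree at which $E$ is true. Extend this notation to literals and clauses using $\neg$ and $\vee$. These formulae have bounded depth, and by Claim 1 each $[E]$ has size $N^{O(1)}$.

CLAIM 2: The following have derivations of bounded depth from $\mathit{PHP}_N$.

- (a) If the subtree below a node $\mu$ has height $t$, then $\mu$ implies the disjunction of the leaves below it. The derivation has size $N^{O(t+1)}$.
- (b) If a partial matching $\mu$ makes $E$ true, then $\mu\to[E]$. If it makes $E$ false, then $\mu\to\neg[E]$. The derivation has size $N^{O(1)}$.

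For (a), expand one node at a time using the existence clause for its question, and remove incompatible answers using the uniqueness clauses. For (b), note that $\mu$ contains one leaf of the tree of $E$ and conflicts with every other leaf through a uniqueness clause. This proves the claim.

We now derive $[C\nu]$ for every line $C$ of the refutation and every assignment $\nu$ of elements of $\Delta$ to its variables. There are at most $S(4N)^k$ such pairs.

*Input clauses.* An input clause has a bounded number of distinct terms, so the decision tree of the atoms of $C\nu$ has bounded height. At every leaf, some literal of $C\nu$ is true. For the clause of (M4) and its naming clauses, this holds because the leaf is a partial matching. For all other clauses it is immediate from the interpretation. Claim 2 yields $[C\nu]$.

*Cuts.* Extend $\nu$ arbitrarily to the variables of the premises, and apply a propositional cut to their translations.

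*Instances.* Let $C'\supseteq C\sigma$, and let $\nu$ be an assignment for $C'$. The decision tree of the terms $x\sigma\nu$, for the variables $x$ of $C$, has height at most $2k$. Each leaf $\mu$ gives values to these terms, and so defines an assignment $\nu_\mu$ for $C$.

For an atom $E$ of $C$, continue the tree below $\mu$ by evaluating $E\nu_\mu$ and $E\sigma\nu$. This takes at most ten further questions, and the two atoms have the same value at each new leaf. By Claim 2, we can derive

$$\mu\to([E\nu_\mu]\leftrightarrow[E\sigma\nu]).$$

Together with $[C\nu_\mu]$, which has already been derived, this gives $\mu\to[C'\nu]$. Claim 2(a), applied at the root, removes the assumptions $\mu$.

Each of these derivations has bounded depth and size $(SN^k)^{O(1)}$. The last line translates to the empty disjunction. ∎

### 4.4 Complexity Results

**Theorem 4.5** *There is a $\delta>0$ such that the following holds for all sufficiently large $n$, where $N=2^{2^n-1}$. If $cl^+(H_n)$ has a refutation of size $S$ with at most $k\geq1$ variables in each clause, then*

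$$\log_2S+k\log_2N\ \ge\ N^\delta .$$

**Proof.** Lemma 4.4 and Theorem 4.3 give constants $c,\varepsilon>0$ with $(SN^k)^c\ge2^{N^\varepsilon}$. Take $\delta=\varepsilon/2$. ∎

**Corollary 4.6** *For all sufficiently large $n$:*

1. *Every refutation of $cl^+(H_n)$ has size $2^{2^{\Omega(n)}}$.*
2. *Every refutation of $cl^+(H_n)$ with at most $N^{\delta/2}$ variables per clause has size $2^{2^{2^{\Omega(n)}}}$. In particular, this holds under any fixed bound of the form $2^{n^{O(1)}}$ on the number of variables.*

**Proof.** If $k\le N^{\delta/2}$, Theorem 4.5 gives $\log_2S\ge N^\delta/2$ for large $n$. Otherwise some clause contains more than $N^{\delta/2}$ variables, and so $S>N^{\delta/2}$. ∎

The first part shows that Theorem 3.10 is optimal up to the polynomial in the top exponent. The second part is optimal in the same sense.

**Corollary 4.7** *For every unsatisfiable counting theory $T$, the set $cl(T)$ has a refutation of triply exponential size with at most exponentially many variables per clause.*

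**Proof.** Take the refutation constructed for Theorem 3.10, in the format of Definition 2.2, and let $S$ be its size. Unfold it into a tree with at most $2^S$ nodes. Push the substitutions from the root towards the input clauses, and replace all remaining variables by a single one. Function symbols are at most unary, so term depth remains polynomial in $S$. Every line other than an input clause now has at most one variable. The input clauses have at most exponentially many. ∎

Paramodulation and superposition do not escape Corollary 4.6. Each of their inferences follows from instances of at most two premises by quantifier-free reasoning with equality. Query the literals of each instance until a true one is found. Lemma 2.5 then replays the inference with polynomial overhead, and the number of variables grows by at most a constant factor.

## 5. Conclusion

We have determined the worst-case size of resolution refutations for the structural clause forms of $\mathcal{ALCQIO}$ and $C^2$. It is doubly exponential in general, and triply exponential if clauses have at most exponentially many variables. The coding of numbers affects neither bound.

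Cardinality restrictions and nominals are interchangeable as far as the complexity of $\mathcal{ALCQIO}$ is concerned (Tobies, 2000). Inside a resolution proof they are not. Clauses that count with variables give optimal refutations, whereas naming the counted elements as in Definition 4.1 leaves a calculus with few variables an exponential behind.

The triply exponential bound applies to every procedure whose runs can be replayed from $cl^+(H_n)$ with few variables and polynomial overhead, whatever its search strategy. We have not verified such simulations for individual systems, whose normal forms vary. In particular, the nominal generation rule of Kazakov and Motik (2008) has a different form. The bound also says nothing about calculi that define new predicates or call an arithmetic solver.

The procedure of Theorem 3.10 is designed for the worst case. It does not follow an ordering refinement, and we do not claim that it adapts to the ExpTime fragments. Its patterns can, however, be stored in exponential space by writing their multiplicities in binary. It would be interesting to use them inside a consequence-based calculus, at the points where that calculus would otherwise generate nominals.
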